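# Global Reliability-Based Design with Limit States Concave in the Design: An Algorithm and the Limit of Polynomial-Time Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a convex cost under bounds $\hat p$ on failure probabilities. Each limit-state function is assumed concave in the design and increasing in one basic random variable, such as a normal or lognormal one, with a slope that varies by at most a factor $\Lambda$ at each design. Its root in that variable is assumed $L$-Lipschitz in the remaining standard normal variables. Such problems are nonconvex in general. We give a sampling algorithm, polynomial in $1/\hat p$, whose cost is at most the global optimum plus any tolerance. It exceeds the bounds by at most a factor that tends, as $\hat p\to0$, to Specht's ratio $S(\Lambda)$. For $\Lambda>1$, every smaller constant is NP-hard to achieve. For $\Lambda=1$ and small $\hat p$, the factor $1+\hat p^{\alpha}$ is achievable if $\alpha<1/L^2$ and NP-hard if $\alpha>1/L^2$. Feasible stationary points of smooth problems have the weaker asymptotic guarantee $S(\Lambda^2)$, which is also exact.

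**Key Words.** Reliability-based optimal design, chance constraints, global optimization, conditional Monte Carlo, hardness of approximation.

## 1. Introduction

An engineer who minimizes cost under reliability requirements needs to know whether a much cheaper design has been overlooked. We study this question for

$$(\mathrm P)\qquad \min_{x\in X}\{c(x)\mid p_k(x)\le\hat p_k,\ k=1,\dots,K\},\qquad p_k(x)=\Pr[g_k(x,U)\le0]. \tag{1}$$

Here $X\subset\mathbb R^n$ and $c$ are convex, $U$ is a standard normal vector in $\mathbb R^m$, and $0<\hat p_k<1/2$.

Royset and Polak (Ref. 1) write $u=(u^1,\bar u)$ and suppose that $g=0$ can be solved for $u^1=h(x,\bar u)$. With $\Phi$ and $\varphi$ the standard normal distribution function and density, they obtain

$$p(x)=E\,\Phi(h(x,\bar U)),\tag{2a}$$

$$\nabla p(x)=-E\Big[\varphi(h)\,\frac{\nabla_xg}{\partial g/\partial u^1}\Big],\tag{2b}$$

where the derivatives are evaluated at the root. Their algorithm uses sample averages of (2) to seek stationary points. This leaves the global question open, because $p$ can be nonconvex even if $g$ is affine in $x$.

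The feasible set is convex if $g$ is jointly quasiconcave in $(x,u)$ (Ref. 2). Convexity for small $\hat p$ is known for separable constraints, and for certain constraints that are also convex in the random vector (Refs. 3–5). These results do not cover general nonlinear dependence on $u$.

When $g$ is concave in $x$ only, the standard remedy is the buffered failure probability, or a related convex bound (Refs. 6–8). This changes the problem. Even for a normally distributed limit state, the buffered probability is asymptotically $e$ times the failure probability. Less conservative schemes appear in Refs. 9–10, and large-deviation approximations in Ref. 11. For finite distributions, chance-constrained linear programs are NP-hard (Ref. 12), and covering problems admit guarantees that relax both the cost and the probability (Ref. 13).

In this paper, we determine how well P can be solved globally in polynomial time for a class of problems of the form (2a). We assume that $g$ is concave in $x$, that its slope in the integrated variable varies by at most a factor $\Lambda$ at each design, and that $h$ is $L$-Lipschitz in $\bar u$. Section 2 gives the precise assumptions. No convexity in $\bar u$ is needed. Define

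$$s(\Lambda)=\frac{\Lambda\log\Lambda}{\Lambda-1},\qquad S(\Lambda)=\frac{e^{s(\Lambda)-1}}{s(\Lambda)}=\frac{(\Lambda-1)\Lambda^{1/(\Lambda-1)}}{e\log\Lambda},\tag{3}$$

with $s(1)=S(1)=1$. The number $S(\Lambda)$ is Specht's ratio from the reverse arithmetic-geometric mean inequality (Ref. 14). For example, $S(2)\approx1.06$.

The following statements hold when the constants of the class are fixed and the bounds $\hat p_k$ are small enough. How small they must be does not depend on $n$, $m$, or $K$.

(a) For every $R>S(\Lambda)$, polynomially many samples yield a design with $p_k\le R\hat p_k$ whose cost is at most the global optimal value plus any tolerance. For $\Lambda>1$ and $R<S(\Lambda)$, this task is NP-hard.

(b) For $\Lambda=1$, the factor can be reduced to $1+\hat p_k^{\alpha}$ for every $\alpha<1/L^2$. For $\alpha>1/L^2$, the task is NP-hard.

(c) If the problem is smooth and $R>S(\Lambda^2)$, a feasible Fritz John point costs no more than any design with $p_k\le\hat p_k/R$ for all $k$. The constant cannot be improved, even for strict local minimizers.

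In the hardness statements, $\hat p$ is part of the input and $1/\hat p$ is polynomially bounded. We know of no earlier matching bounds for this class.

By (a) and (c), exact local optimization does not give the best guarantee when $\Lambda>1$. A better search direction results from deleting the slope from the denominator of (2b).

Several ingredients are borrowed. The convexity of $\Phi$ on the negative half-line is used in risk allocation (Ref. 15). A derivative is similarly deleted from a gradient in learning generalized linear models (Ref. 16). Modified search criteria also outperform local optima in submodular maximization (Ref. 17). Other sources are named where they are used.

## 2. Definition of the Problem Class

We drop the subscript $k$ when discussing one failure mode. The constants $\Lambda\ge1$, $L>0$, $\nu\ge0$, $G\ge1$ are common to all modes. The functions $T$, $f$ and the choice of the coordinate $u^1$ may depend on the mode. Norms are Euclidean, and $Z$ is a standard normal variable.

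**Assumption A1.** The function $g$ is continuous and is concave in $x$ on $X$. It has a measurable selection $\nabla_xg$ of supergradients on $X$.

**Assumption A2.** There are a twice continuously differentiable $T:\mathbb R\to\mathbb R$ with $T'>0$ and $T''\le\nu T'$, and a function $f:X\to[1,\infty)$, such that

$$f(x)\le\frac{g(x,(t',\bar u))-g(x,(t,\bar u))}{T(t')-T(t)}\le\Lambda f(x)\tag{4}$$

for all $x\in X$, $\bar u\in\mathbb R^{m-1}$, and $t\ne t'$. Moreover, $g(x,(\cdot,\bar u))$ has a root $h(x,\bar u)$.

The root is unique, and (2a) holds. We regard $T(u^1)$ as the physical variable. The choices $T(t)=t$, $e^{\sigma t}$, and $-e^{-\sigma t}$ describe a normal variable, a lognormal resistance, and a lognormal load. The model $g=\tilde g(x,\bar u)+f(x)u^1$ singled out in Ref. 1 has $\Lambda=1$. The function $f$ need not be known.

Put

$$\gamma(x,\bar u)=-\frac{\nabla_xg\big(x,(h(x,\bar u),\bar u)\big)}{T'(h(x,\bar u))}.\tag{5}$$

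**Assumption A3.** For every $x\in X$, the function $h(x,\cdot)$ is $L$-Lipschitz and $E\|\gamma(x,\bar U)\|^2\le G^2$.

## 3. Properties of the Failure Probability

Let $\lambda(t)=\varphi(t)/\Phi(-t)$. We use the standard bounds

$$t<\lambda(t)\le\min\{t+1,\ t+1/t\},\qquad \Phi(-t)\le\tfrac12e^{-t^2/2},\qquad t\ge0.\tag{6}$$

For $b\ge0$, we continue $\Phi$ exponentially beyond $-b$:

$$\Psi_b(t)=\begin{cases}\Phi(t),&t\le-b,\\ \Phi(-b)\,e^{\lambda(b)(t+b)},&t>-b.\end{cases}\tag{7}$$

This function is continuously differentiable. The ratio $\Psi_b'/\varphi$ equals $1$ up to $-b$. After that point it increases, since its logarithmic derivative is $\lambda(b)+t>0$. In particular, $\Psi_b'\ge\varphi$ and $\Psi_b\ge\Phi$.

Set $r(b)=(1+b^2)/(1+\nu b)$. On $[\nu,\infty)$, this function increases from $1$ to $\infty$. We call $b$ *admissible for* $\Lambda$ if $b\ge\nu$ and either $\Lambda=1$ or $r(b)>s(\Lambda)$. For admissible $b$, write $r=r(b)$ and $s=s(\Lambda)$. Define $\Gamma(1,b)=1$ and

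$$\Gamma(\Lambda,b)=\max_{a\in\{1,\Lambda\}}\ \frac as\Big(1+\frac{1-s/a}{r-1}\Big)^{1-r},\qquad\Lambda>1.\tag{8}$$

Finally, let $\Delta(t,t')=[T(t')-T(t)]/T'(t)$. The first lemma is a tangent inequality that tolerates an unknown factor in the slope.

**Lemma 3.1.** Let $b$ be admissible for $\Lambda$. For all $t,t'\in\mathbb R$ and $a\in[1,\Lambda]$,

$$\Psi_b(t)+\frac a{s(\Lambda)}\,\Psi_b'(t)\,\Delta(t,t')\le\Gamma(\Lambda,b)\,\Psi_b(t').\tag{9}$$

**Proof.** See the Appendix. □

Taking $t=t'$ shows that $\Gamma\ge1$. Next we bound the effect of replacing $\Phi$ by $\Psi_b$. Define $\beta$ by $\hat p=\Phi(-\beta)$, and let

$$\ell=LZ-\beta\sqrt{1+L^2},$$

so that $E\,\Phi(\ell)=\hat p$. With $\lambda=\lambda(b)$ and $z_b=(\beta\sqrt{1+L^2}-b)/L$, put

$$\eta(b)=\frac{E[\Psi_b(\ell);\ \ell>-b]}{\hat p}=\frac{\Phi(-b)}{\hat p}\,e^{\lambda^2L^2/2-\lambda Lz_b}\,\Phi(\lambda L-z_b).\tag{10}$$

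**Lemma 3.2.** Let $H$ be an $L$-Lipschitz function of a standard normal vector, with $E\,\Phi(H)\le\hat p$. For every $b\ge0$,

$$E\,\Psi_b(H)\le E\,\Phi(H)+\eta(b)\hat p,\tag{11a}$$

$$E[\Phi(H);\ H>-b]\le2\eta(b+1)\hat p.\tag{11b}$$

If $\beta-b\sqrt{1+L^2}\ge L$, then

$$\eta(b)\le(\beta+1)\exp\Big(-\frac{(\beta-b\sqrt{1+L^2})^2}{2L^2}\Big).\tag{11c}$$

**Proof.** See the Appendix. □

Our substitute for the gradient is

$$d(x)=E\big[\omega(h(x,\bar U))\,\gamma(x,\bar U)\big],\qquad\omega(t)=\frac{\Psi_b'(t)}{\max\{1,\Psi_b(t)\}}.\tag{12}$$

We have $0<\omega\le\lambda(b)$ everywhere, and $\omega=\varphi$ on $(-\infty,-b]$. For $T(t)=t$, formula (12) is therefore (2b) without its denominator and with a modified weight on unusually large roots.

**Theorem 3.1.** Let Assumptions A1–A3 hold, let $b$ be admissible for $\Lambda$, and put

$$\rho=\Gamma(\Lambda,b)\,(1+\eta(b)).\tag{13}$$

If $x,x'\in X$ satisfy $p(x)\ge\rho\hat p$ and $p(x')\le\hat p$, then

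$$\langle d(x),x-x'\rangle\ge p(x)-\rho\hat p.\tag{14}$$

Consequently,

$$\operatorname{conv}\{x\in X\mid p(x)\le\hat p\}\subset\{x\in X\mid p(x)\le\rho\hat p\}.\tag{15}$$

**Proof.** Fix $\bar u$, and write $h=h(x,\bar u)$ and $h'=h(x',\bar u)$. Since $g(x,(h,\bar u))=0$, concavity gives

$$g(x',(h,\bar u))\le\langle\nabla_xg(x,(h,\bar u)),x'-x\rangle.$$

Since $g(x',(h',\bar u))=0$, condition (4) shows that the left side equals $af(x')[T(h)-T(h')]$ for some $a\in[1,\Lambda]$. Hence

$$\langle\gamma(x,\bar u),x'-x\rangle\le a\,f(x')\,\Delta(h,h').\tag{16}$$

Divide (9), taken at $(t,t')=(h,h')$, by $\max\{1,\Psi_b(h)\}$. Because $\min\{1,\Psi_b\}\ge\Phi$, we get

$$a\,\omega(h)\Delta(h,h')\le s(\Lambda)\big[\Gamma(\Lambda,b)\Psi_b(h')-\Phi(h)\big].$$

Combine this with (16), take expectations, and apply (11a) to $h(x',\bar U)$. The result is

$$\langle d(x),x'-x\rangle\le s(\Lambda)f(x')\,[\rho\hat p-p(x)].$$

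The bracket is nonpositive and $s(\Lambda)f(x')\ge1$, so (14) follows.

Suppose that $x$ is a convex combination of feasible points $x'$ and that $p(x)>\rho\hat p$. Averaging (14) over those points gives $0>0$. This proves (15). □

The *standard choice* of $b$ is $b=\nu$ if $\Lambda=1$, and $b=\beta/(2\sqrt{1+L^2})$ if $\Lambda>1$.

**Proposition 3.1.** Fix $\Lambda,L,\nu$, make the standard choice of $b$, and let $\hat p\to0$. Then $b$ is eventually admissible for both $\Lambda$ and $\Lambda^2$, and

$$\Gamma(\Lambda,b)\to S(\Lambda),\qquad\Gamma(\Lambda^2,b)\to S(\Lambda^2),\qquad\eta(b)+\eta(b+1)\to0.$$

Thus $\rho\to S(\Lambda)$. If $\Lambda=1$, then $\eta(b)+\eta(b+1)\le\hat p^{\,1/L^2-o(1)}$, and so $\rho\le1+\hat p^{\,1/L^2-o(1)}$.

**Proof.** If $\Lambda>1$, then $r(b)\to\infty$, and the two terms in (8) tend to $(a/s)e^{s/a-1}$. Both limits equal $S(\Lambda)$, because $s-s/\Lambda=\log\Lambda$. The same argument applies to $\Lambda^2$. The claims about $\eta$ follow from (11c) and $\beta^2=(2+o(1))\log(1/\hat p)$. □

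## 4. Algorithm

We first use (14) to construct a global method. We then compare its guarantee with that of stationary points.

### 4.1. Global Algorithm

**Assumption A4.** The set $X$ is compact, with diameter at most $D$, where $D\ge1$. At every point of $X$, a subgradient of $c$ of norm at most $G$ is available.

For each mode, choose an admissible $b_k$. Let $\omega_k$, $d_k$, $\rho_k$ be given by (12) and (13). The method alternates between constraint steps and cost steps, following Polyak (Ref. 18); see Ref. 19 for a convex stochastic version. We treat arithmetic, normal sampling, root finding, and the projection $\Pi_X$ onto $X$ as exact operations.

**Algorithm 4.1.**

*Parameters.* $\epsilon,\delta\in(0,1)$, and

$$M=G\big(1+\max_k\lambda(b_k)\big),\qquad I=\Big\lfloor\frac{16M^2D^2}{\epsilon^2}\Big\rfloor+1,\qquad N=\Big\lceil\frac{20KIM^2D^2}{\delta\epsilon^2}\Big\rceil.$$

*Data.* Any $x_1\in X$.

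*Step 0.* Set $i=1$.

*Step 1.* For each $k$, draw $N$ new independent samples of $\bar U$. At $x_i$, compute the sample averages $p_{k,N}$ of $\Phi(h_k)$ and $d_{k,N}$ of $\omega_k(h_k)\gamma_k$.

*Step 2.* If $p_{k,N}>\rho_k\hat p_k+3\epsilon/4$ for some $k$, set $v_i=d_{k,N}$ for one such $k$. Otherwise, mark $x_i$ as accepted and let $v_i$ be the subgradient of $c$ at $x_i$.

*Step 3.* Set $x_{i+1}=\Pi_X\big(x_i-\epsilon v_i/(4M^2)\big)$. If $i<I$, increase $i$ by one and go to Step 1. Otherwise, return a cheapest accepted iterate, if there is one.

**Theorem 4.1.** Let Assumptions A1–A4 hold, and let P be feasible, with optimal value $c^*$. With probability at least $1-\delta$, Algorithm 4.1 returns $x\in X$ such that

$$c(x)\le c^*+\epsilon,\qquad p_k(x)\le\rho_k\hat p_k+\epsilon,\quad k=1,\dots,K.\tag{17}$$

It computes $KIN$ roots and supergradients, and $I$ projections.

**Proof.** See the Appendix. □

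**Corollary 4.1.** Fix $\Lambda,L,\nu$ and $R>S(\Lambda)$. There is $p_0>0$ with the following property. For every feasible problem satisfying A1–A4 with all $\hat p_k\le p_0$, one can compute, with probability at least $1-\delta$, a design such that

$$c(x)\le c^*+\epsilon,\qquad p_k(x)\le R\hat p_k,\quad k=1,\dots,K.$$

The number of samples is polynomial in $K$, $D$, $G$, $1/\epsilon$, $1/\delta$, and $\max_k1/\hat p_k$, and has no other dependence on $n$ or $m$. If $\Lambda=1$ and $0<\alpha<1/L^2$, the same holds with $1+\hat p_k^\alpha$ in place of $R$.

**Proof.** Make the standard choice of each $b_k$. By Proposition 3.1, $\rho_k\le(R+S(\Lambda))/2$ if $p_0$ is small. Apply Theorem 4.1 with the tolerance $\min\{\epsilon,\ \min_k\hat p_k(R-S(\Lambda))/2\}$.

In the second case, $\rho_k\le1+\hat p_k^\alpha/2$ if $p_0$ is small, and we use the tolerance $\min\{\epsilon,\ \min_k\hat p_k^{1+\alpha}/2\}$. In both cases, $\lambda(b_k)\le b_k+1$ is polynomially bounded. □

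If no violation is allowed, one applies the corollary to the bounds $\hat p_k/R$, provided they can be met. The output is then feasible for P. Up to $\epsilon$, it costs no more than any design with $p_k\le\hat p_k/R$ for all $k$.

### 4.2. Stationary Points

Suppose that $c$ and the $g_k$ are continuously differentiable, and that each $p_k$ is differentiable with gradient (2b). We call $\hat x$ a *feasible Fritz John point* if it is feasible for P and there are multipliers $\mu_0,\dots,\mu_K\ge0$, not all zero, such that $\mu_k=0$ whenever $p_k(\hat x)<\hat p_k$ and

$$\Big\langle\mu_0\nabla c(\hat x)+\sum_{k=1}^K\mu_k\nabla p_k(\hat x),\ x-\hat x\Big\rangle\ge0\quad\text{for all }x\in X.\tag{18}$$

Local methods, including that of Ref. 1, aim at such points.

**Theorem 4.2.** Let Assumptions A1–A3 and these differentiability conditions hold.

(i) For $b_k$ admissible for $\Lambda^2$, put

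$$\vartheta_k=\frac{1-2\eta_k(b_k+1)}{\Gamma(\Lambda^2,b_k)}-\eta_k(b_k).\tag{19}$$

Every feasible Fritz John point $\hat x$ satisfies $c(\hat x)\le c(x')$ for all $x'\in X$ with $p_k(x')<\vartheta_k\hat p_k$, $k=1,\dots,K$. With the standard choice of $b_k$, we have $\vartheta_k\to1/S(\Lambda^2)$ as $\hat p_k\to0$. If $\Lambda=1$, then $\vartheta_k\ge1-\hat p_k^{\,1/L^2-o(1)}$.

(ii) Let $\Lambda>1$, $L>0$, and $1\le R<S(\Lambda^2)$. For every sufficiently small $\hat p$, there is such a problem, with $n=m=2$, $K=1$, and $T(t)=t$, that has a strict local minimizer $\hat x$ and a design $x'$ with $c(x')<c(\hat x)$ and $p(x')<\hat p/R$.

**Proof.** See the Appendix. □

## 5. Optimality of the Guarantee

The lower bounds use only simple instances. We call a family of instances *explicit* if the following conditions hold.

- Assumptions A1–A4 are satisfied with $K=1$, $c=0$, $T(t)=t$, and $f=1$.
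- The set $X$ is a polytope given by rational inequalities.
- The function $g$ is affine in $x$. It is given by a formula built from rational constants, sums, products, maxima, and minima.
- The root and $\nabla_xg$ are computable in polynomial time.
- The bound $\hat p$ is rational, and $D$, $G$, $1/\hat p$ are bounded by a polynomial in the length of the description.

**Theorem 5.1.** Fix $L>0$ and $p_0>0$. In each case below, it is NP-hard to distinguish the two alternatives on an explicit family with $\hat p\le p_0$.

(i) For fixed $\Lambda>1$ and $1\le R<S(\Lambda)$:

$$\min_{x\in X}p(x)\le\hat p\qquad\text{or}\qquad\min_{x\in X}p(x)>R\hat p.$$

(ii) For $\Lambda=1$ and fixed $\alpha>1/L^2$:

$$\min_{x\in X}p(x)\le\hat p\qquad\text{or}\qquad\min_{x\in X}p(x)>(1+\hat p^\alpha)\hat p.$$

**Proof.** See the Appendix. □

Unless $\mathrm{NP}\subset\mathrm{BPP}$, no randomized polynomial-time algorithm therefore achieves one of these factors on all feasible instances. To see this, apply the theorem with a slightly larger $R$, or a slightly smaller $\alpha$. Run the supposed algorithm for its time bound, check that its output lies in $X$, and estimate the failure probability of that output by Monte Carlo simulation. The gap is inverse polynomial, so this would decide the alternatives.

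## 6. Example

Consider a truss whose bar areas $x^j\ge x_{\min}>0$ range over a compact convex set. The elastic moduli are lognormal, with arbitrary correlations. The stiffness matrix is

$$\mathcal K(x,\bar u)=\sum_jx^je^{\langle q_j,\bar u\rangle}\mathcal K_j,$$

where $\|q_j\|\le\sigma_E$, $\mathcal K_j\succeq0$, and $\sum_j\mathcal K_j\succ0$. The load is $e^{-\sigma_Fu^1}F$ with $F\ne0$. Failure occurs when the compliance reaches $1$. With $Q=F^\top\mathcal K^{-1}F$ and $\nu=2\sigma_F$, we may take

$$g(x,u)=e^{\nu u^1}-Q(x,\bar u),\qquad h=\nu^{-1}\log Q.$$

The function $Q$ is convex in $x$, and A2 holds with $T(t)=e^{\nu t}$ and $\Lambda=1$. Moving $\bar u$ a distance $t$ changes $\mathcal K$ by a factor of at most $e^{\sigma_Et}$ in the semidefinite order, so $L=\sigma_E/\nu$. Homogeneity and monotonicity give $\sum_jx^j|\partial Q/\partial x^j|=Q$. Hence $\|\gamma\|\le1/(\nu x_{\min})$, which gives A3 and justifies (2b). The safe set in $u$ is nonconvex already for two parallel bars with independent moduli.

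Take $\sigma_E=\sigma_F=0.3$ and $\hat p=\Phi(-3)$, the bound used in Ref. 1. Formula (10) gives $\eta(0.6)\approx4.1\cdot10^{-6}$ and $\eta(1.6)\approx0.0122$. Thus

$$\rho<1.000005,\qquad\vartheta>0.97,$$

for every topology and any number of bars. In particular, a design cheaper than a feasible Fritz John point must have a failure probability above $0.97\hat p$.

Table 1 lists the limiting factors for other values of $\Lambda$.

**Table 1.** Limiting factors as $\hat p\to0$.

| $\Lambda$ | 1 | 2 | 4 | 10 |
|---|---|---|---|---|
| Algorithm 4.1, $S(\Lambda)$ | 1 | 1.061 | 1.264 | 1.857 |
| Stationary points, $S(\Lambda^2)$ | 1 | 1.264 | 2.394 | 8.285 |

## 7. Conclusions

Integrating out one variable was used in Ref. 1 to make the failure probability smooth. Under Assumptions A1–A3, it also shows that the feasible set is nearly convex when the probability bounds are small. This yields a global algorithm. Specht's ratio is the exact limit of polynomial-time approximation for this class, and $1/L^2$ is the exact exponent when $\Lambda=1$.

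These thresholds are asymptotic. The guarantees (13) and (19) hold at each fixed $\hat p$, but we do not claim that they are optimal there, and they weaken when $L$ is large compared with $\beta$. The boundary cases $R=S(\Lambda)$ with $\Lambda>1$, and $\alpha=1/L^2$, are not decided. We have not included failure costs in the objective. The sample size in Algorithm 4.1 was chosen for a short proof and is not intended for practical use.

## 8. Appendix: Proofs

**Proof of Lemma 3.1.** Write $\Psi=\Psi_b$, $r=r(b)$, $s=s(\Lambda)$, and $\Theta=\Psi^{1/r}$. The derivative $\Theta'$ is positive and continuous. Away from $-b$,

$$(\log\Theta')'=\Psi''/\Psi'-(1-1/r)\,\Psi'/\Psi.$$

At a point $-t$ with $t>b$, we use (6) and $r\le r(t)$ to bound this expression by

$$t-(1-1/r)\lambda(t)\ge\frac{1+t^2}{rt}-\frac1t\ge\nu.$$

To the right of $-b$, it equals $\lambda(b)/r\ge b/r$. This is at least $\nu$, because $b\ge\nu$ implies $\nu(1+b^2)\le b(1+\nu b)$.

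Since $(\log T')'\le\nu$, the ratio $\Theta'/T'$ is nondecreasing. Therefore

$$\Theta(t')\ge\Theta(t)+\Theta'(t)\Delta(t,t').$$

With $z=\Psi'(t)\Delta(t,t')/\Psi(t)$, this gives $\Psi(t')\ge\Psi(t)(1+z/r)_+^r$. It remains to prove that

$$1+az/s\le\Gamma(\Lambda,b)\,(1+z/r)_+^r\quad\text{for all }z\in\mathbb R.\tag{20}$$

For $z\le-r$, the left side is at most $1-r/s\le0$. Let $z>-r$. If $\Lambda=1$, then (20) is Bernoulli's inequality.

If $\Lambda>1$, it suffices to treat $a\in\{1,\Lambda\}$, since the left side is affine in $a$. Because $r>s>1$, the function $(1+az/s)(1+z/r)^{-r}$ tends to $-\infty$ as $z\downarrow-r$, and is positive and tends to $0$ as $z\to\infty$. Its only critical point satisfies

$$1+\frac{az}s=\frac as\Big(1+\frac zr\Big),\qquad\text{that is,}\qquad\frac zr=\frac{1-s/a}{r-1}.$$

Its maximum is therefore the corresponding term in (8). □

**Proof of Lemma 3.2.** We first show that

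$$E\,F(\Phi(H))\le E\,F(\Phi(\ell))\tag{21}$$

for every nonnegative, nondecreasing, convex $F$ on $(0,1)$. Adding a nonnegative constant to $H$, we may assume that $E\,\Phi(H)=\hat p$. Let

$$q(z)=\inf\{t\mid\Pr[H\le t]\ge\Phi(z)\}.$$

Then $q$ is nondecreasing, and $q(Z)$ has the law of $H$.

The Gaussian isoperimetric inequality (Ref. 20) states that, if a set has standard normal measure at least $\Phi(z)$, then its closed $t$-neighborhood has measure at least $\Phi(z+t)$. Applied to $\{H\le q(z)\}$, it gives $q(z+t)\le q(z)+Lt$ for $t>0$.

Write $\ell(z)=Lz-\beta\sqrt{1+L^2}$. Then $q-\ell$ is continuous and nonincreasing. It vanishes at some $z^*$, because $E\,\Phi(q(Z))=E\,\Phi(\ell(Z))$. We finish with the single-crossing argument of Ref. 21.

Let $y^*=\Phi(q(z^*))$, and let $\kappa$ be a subgradient of $F$ at $y^*$. For every $z$, the number $\Phi(q(z))$ lies between $y^*$ and $\Phi(\ell(z))$. The convex function $F(y)-\kappa y$ is smallest at $y^*$, so

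$$F(\Phi(q(z)))-\kappa\Phi(q(z))\le F(\Phi(\ell(z)))-\kappa\Phi(\ell(z)).$$

Integration proves (21).

Now take $F=(\Psi_b-\Phi)\circ\Phi^{-1}$. Its derivative at $\Phi(t)$ is $\Psi_b'(t)/\varphi(t)-1$, which is nonnegative and nondecreasing. Since $\Psi_b-\Phi$ vanishes on $(-\infty,-b]$ and is at most $\Psi_b$, inequality (11a) follows.

Next take $F(y)=(2y-\Phi(-b))_+$. By log-concavity of $\Phi$,

$$\Phi(-b-1)/\Phi(-b)\le\Phi(-1)/\Phi(0)<1/2.$$

Hence

$$\Phi(t)\mathbf 1_{\{t>-b\}}\le F(\Phi(t))\le2\Psi_{b+1}(t)\mathbf 1_{\{t>-b-1\}},$$

and (11b) follows.

Finally, put $\tau=\beta-b\sqrt{1+L^2}$. Direct calculation gives

$$z_b-bL=\tau\sqrt{1+L^2}/L,\qquad b^2+z_b^2=\beta^2+\tau^2/L^2.$$

If $\tau\ge L$, then $z_b\ge(b+1)L\ge\lambda(b)L$. Applying (6) to both factors $\Phi$ in (10), we obtain $\eta(b)\hat p\le\frac14e^{-(b^2+z_b^2)/2}$. Also $\hat p\ge\varphi(\beta)/(\beta+1)$. These two bounds give (11c). □

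**Proof of Theorem 4.1.** Condition on $x_i$. The variance of $\Phi(h_k)$ is at most $1/4$, and $E\|\omega_k(h_k)\gamma_k\|^2\le M^2$. By Chebyshev's inequality, the probability that either of

$$|p_{k,N}-p_k(x_i)|\le\epsilon/4,\qquad\|d_{k,N}-d_k(x_i)\|\le\epsilon/(4D)\tag{22}$$

fails is at most $(4+16M^2D^2)/(N\epsilon^2)\le\delta/(KI)$. So (22) holds for all $i$ and $k$ with probability at least $1-\delta$. We work on this event.

Every accepted iterate then satisfies the probability bounds in (17). Also $\|v_i\|\le M$, because $\|d_k\|\le\lambda(b_k)G$ and $\epsilon/(4D)\le G$.

Let $x^*$ be any feasible point. Suppose that no accepted iterate has cost at most $c(x^*)+\epsilon$. At an accepted iterate, convexity of $c$ gives $\langle v_i,x_i-x^*\rangle>\epsilon$. At any other iterate, the selected mode has $p_k(x_i)>\rho_k\hat p_k+\epsilon/2$. Then (14) and (22) give

$$\langle v_i,x_i-x^*\rangle\ge\epsilon/2-\epsilon/4=\epsilon/4.$$

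Projection is nonexpansive, so in both cases

$$\|x_{i+1}-x^*\|^2\le\|x_i-x^*\|^2-\epsilon^2/(16M^2).$$

Summing over $i\le I$ contradicts $I>16M^2D^2/\epsilon^2$. Hence the output exists and costs at most $c(x^*)+\epsilon$. Since $x^*$ was an arbitrary feasible point, (17) follows. □

The remaining proofs use two facts. First, let $\Lambda>1$ and $s=s(\Lambda)$, so that $1<s<\Lambda$. Let $A^*$ equal $\Lambda$ with probability $(s-1)/(\Lambda-1)$, and $1$ otherwise. Both values satisfy $e^{-s/A^*}=A^*e^{-s}$, so

$$EA^*=s,\qquad E\,e^{-s/A^*}=se^{-s}=\frac1{e\,S(\Lambda)}.\tag{23}$$

Second, (6) implies that, uniformly for $z$ in bounded sets,

$$\frac{\Phi(-B+z/B)}{\Phi(-B)}=\exp\int_{B-z/B}^B\lambda(t)\,dt\ \longrightarrow\ e^z\qquad\text{as }B\to\infty.\tag{24}$$

**Proof of Theorem 4.2.** Consider (i). Let $x'$ be as stated. It is feasible, since $\vartheta_k\le1$. Fix a mode with $p(\hat x)=\hat p$, and write $h=h(\hat x,\bar u)$ and $h'=h(x',\bar u)$.

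By (4), the derivative $\partial g/\partial u^1$ at the root equals $a_0f(\hat x)T'(h)$ with $a_0\in[1,\Lambda]$. Hence (16) gives

$$\Big\langle-\frac{\nabla_xg}{\partial g/\partial u^1},\ x'-\hat x\Big\rangle\le\frac{f(x')}{\Lambda f(\hat x)}\,A\,\Delta(h,h'),\qquad A=\frac{\Lambda a}{a_0}\in[1,\Lambda^2].$$

Lemma 3.1, applied with $\Lambda^2$, implies

$$\frac A{s(\Lambda^2)}\,\varphi(h)\Delta(h,h')\le\Gamma(\Lambda^2,b)\Psi_b(h')-\Phi(h)\mathbf 1_{\{h\le-b\}}.$$

For $h\le-b$, this is (9) itself. For $h>-b$, multiply (9) by $\varphi(h)/\Psi_b'(h)\le1$ and drop the first term.

By (11a) and (11b), the expectation of the right side is at most

$$\Gamma(\Lambda^2,b)\,[p(x')+\eta(b)\hat p]-[1-2\eta(b+1)]\hat p,$$

which is negative by (19). Thus $\langle\nabla p_k(\hat x),x'-\hat x\rangle<0$ for every active mode. If $c(x')<c(\hat x)$, then also $\langle\nabla c(\hat x),x'-\hat x\rangle<0$, which contradicts (18). The asymptotic statements follow from Proposition 3.1.

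Now consider (ii). Approximate the two-point law in (23), with $\Lambda^2$ in place of $\Lambda$. This gives a smooth $A:\mathbb R\to[1,\Lambda^2]$ with bounded derivative, and a number $s'$, such that

$$s'<EA(Z),\qquad E\,e^{1-s'/A(Z)}<1/R.$$

Define the following functions of the scalar $\bar u$:

$$a_0=\Lambda/\sqrt A,\qquad a_1=\sqrt A,\qquad\psi=1-s'/A.$$

Both $a_0$ and $a_1$ take values in $[1,\Lambda]$. Let $x=(\theta,y)\in X=[0,1]\times[-1,1]$ and $c(x)=y$, and put

$$g=(1-\theta)a_0\,(u^1+\beta)+\theta a_1\,(u^1+\beta-\psi/\beta)+y/\beta.$$

This function is affine in $x$, and its slope in $u^1$ lies in $[1,\Lambda]$. Its root is

$$h=-\beta+\frac{\theta a_1\psi-y}{\beta\,[(1-\theta)a_0+\theta a_1]}.$$

The root is $O(1/\beta)$-Lipschitz in $\bar u$, uniformly on $X$, and $\gamma$ is bounded. So A1–A3 hold for large $\beta$, and (2b) holds by dominated convergence.

At $\hat x=(0,0)$, we have $p=\hat p$ and

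$$\frac{\partial p}{\partial\theta}=\frac{\varphi(\beta)}{\beta\Lambda}\,(EA(Z)-s')>0,\qquad\frac{\partial p}{\partial y}<0.$$

Every other nearby point of $X$ with $y\le0$ is therefore infeasible, so $\hat x$ is a strict local minimizer. By (24), $p(1,0)/\hat p\to Ee^{\psi(Z)}<1/R$. For large $\beta$, we take $x'=(1,y)$ with $y<0$ close to $0$. □

For Theorem 5.1, we use the hardness of Label Cover, which follows from the PCP theorem and parallel repetition (Refs. 22–23). An instance consists of a bipartite graph with $J\ge2$ edges $e=(v_e,v_e')$, a finite alphabet $\Sigma$, and maps $\pi_e:\Sigma\to\Sigma$. A labeling of the vertices satisfies $e$ if $\pi_e$ maps the label of $v_e$ to the label of $v'_e$.

The cited result is the following. For every $\delta\in(0,1)$, there is an alphabet $\Sigma$ for which it is NP-hard to distinguish two cases:

- *Yes:* some labeling satisfies all edges.
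- *No:* every labeling satisfies at most a fraction $\delta$ of the edges.

The next lemma turns this into a gap in variance. The passage from such games to quadratic programs goes back to Refs. 24–25. Our construction must also control the Lipschitz constant in the normal variables.

**Lemma 8.1.** Fix $\delta\in(0,1)$. Fix a bounded continuous function $\chi$ with finitely many rational linear pieces and $\inf\chi\le0\le\sup\chi$. Put $\mu=E\chi(Z)$. From a Label Cover instance, one can construct in polynomial time a rational polytope $X$ in a unit cube, with $0\in X$, and a formula $\xi(x,y,w)$, linear in $x$, with the following properties. Here $(Y,W)$ is standard normal in $\mathbb R^J\times\mathbb R^\Sigma$, and $C$ depends only on $\delta$ and $\chi$.

(a) For $x\in X$, we have $\inf\chi\le\xi\le\sup\chi$ and $\|\nabla_x\xi\|\le C$, and $\xi(x,\cdot,\cdot)$ is $C\sqrt{\log J}$-Lipschitz. If $\mu=0$, then $E\xi(x,Y,W)=0$.

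(b) In the Yes case, there are $x\in X$ and a standard normal variable $Z'$ such that $\xi(x,Y,W)=\chi(Z')$ with probability at least $1-\delta$.

(c) In the No case, $E\xi(x,Y,W)^2\le\mu^2+\delta\|\chi\|_\infty^2$ for every $x\in X$.

**Proof.** Let $X$ consist of the nonnegative arrays $(x_{v,j})$, indexed by vertices and labels, such that

$$\sum_jx_{v,j}\le1\ \text{ for all }v,\qquad\sum_{i:\,\pi_e(i)=j}x_{v_e,i}=x_{v'_e,j}\ \text{ for all }e,j.$$

Choose a rational $\tau$ with $\delta/6\le\tau\sqrt{\log J}\le\delta/3$. Define

$$\theta_e(y)=\min\Big\{1,\ \frac1\tau\Big(y_e-\max_{e'\ne e}y_{e'}\Big)_+\Big\},\qquad\xi(x,y,w)=\sum_e\theta_e(y)\sum_jx_{v'_e,j}\,\chi(w_j).$$

At each $y$, at most one $\theta_e$ is nonzero, and each $\theta_e$ is $(2/\tau)$-Lipschitz. So $\xi$ is $(4\|\chi\|_\infty/\tau)$-Lipschitz in $y$ and $\operatorname{Lip}(\chi)$-Lipschitz in $w$. The other claims in (a) are immediate from the formula.

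Let $e^*$ be the index of the largest $Y_e$. It is uniformly distributed and independent of $W$. Shifting $Y_e$ by $\tau$ gives

$$\Pr[\theta_e(Y)=1]=E\big[e^{-\tau Y_e-\tau^2/2};\ e^*=e\big].$$

Sum over $e$, and use $e^{-t}\ge1-t$ and $E\max_eY_e\le\sqrt{2\log J}$. We obtain

$$\Pr[\theta_{e^*}(Y)=1]\ge1-\tau\sqrt{2\log J}-\tau^2/2\ge1-\delta.$$

For (b), let $x$ be the indicator array of a satisfying labeling. Let $Z'$ be the coordinate of $W$ indexed by the label of $v'_{e^*}$.

For (c), fix $x\in X$. Label the vertices independently, giving $v$ the label $j$ with probability at least $x_{v,j}$. Edge $e$ is then satisfied with probability at least

$$\sum_ix_{v_e,i}\,x_{v'_e,\pi_e(i)}=\sum_jx_{v'_e,j}^2.$$

Hence $J^{-1}\sum_e\sum_jx_{v'_e,j}^2\le\delta$. The variables $\chi(W_j)$ are independent, so

$$E\xi^2\le\frac1J\sum_eE\Big(\sum_jx_{v'_e,j}\chi(W_j)\Big)^2\le\mu^2+\delta\operatorname{Var}\chi(Z).\qquad\square$$

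**Proof of Theorem 5.1.** In both parts, $B$ is an integer between $C_0\sqrt{\log J}$ and $2C_0\sqrt{\log J}$. The large constant $C_0$ is chosen last and does not depend on the instance. Thus $e^{B^2}$ is polynomial in $J$, and $B$ can be made larger than any prescribed constant.

Consider (i). Since $S$ is continuous, we may decrease $\Lambda$ slightly and assume that it is rational. Let $s=s(\Lambda)$. Choose $\epsilon>0$ such that

$$e^{-1}-2\epsilon>R\,(se^{-s}+3\epsilon).$$

By (23), we can choose a rational $s'\in(1,\Lambda)$ close to $s$, a continuous rational piecewise linear $A:\mathbb R\to[1,\Lambda]$ taking both end values, and $\delta>0$, such that $\chi=A-s'$ satisfies

$$E\,e^{-s'/A(Z)}+\delta\le se^{-s}+\epsilon,\qquad\mu^2+\delta\|\chi\|_\infty^2\le\epsilon^2.$$

Apply Lemma 8.1, set $\bar u=(y,w)$, and define

$$g(x,u)=(s'+\xi(x,\bar u))\,(u^1+B)+s'/B.\tag{25}$$

This function is affine in $x$, and its slope $s'+\xi$ in $u^1$ lies in $[1,\Lambda]$. Its root is

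$$h=-B-\frac{s'}{B\,(s'+\xi)}.$$

The root is $(s'C\sqrt{\log J}/B)$-Lipschitz in $\bar u$, hence $L$-Lipschitz for large $C_0$. At the root, $\|\nabla_xg\|\le s'C/B$. By (24), for large $C_0$ and all $x\in X$,

$$\Big|\frac{p(x)}{\Phi(-B)}-E\,e^{-s'/(s'+\xi)}\Big|\le\epsilon.$$

In the Yes case, Lemma 8.1(b) gives a design with $p(x)\le(se^{-s}+2\epsilon)\Phi(-B)$.

In the No case, $E|\xi|\le\epsilon$ for every design. The function $t\mapsto e^{-s'/t}$ is $1$-Lipschitz on $[1,\infty)$. So every design has $p(x)\ge(e^{-1}-2\epsilon)\Phi(-B)$.

Choose a rational $\hat p$ with

$$se^{-s}+2\epsilon\le\hat p/\Phi(-B)\le se^{-s}+3\epsilon.$$

It can be computed in polynomial time, and $1/\hat p$ is polynomial in $J$. Also $\hat p\le p_0$ for large $C_0$. This proves (i).

Now consider (ii). Choose a rational $L_0\in(0,L)$ with $\alpha L_0^2>1$. Let $\chi(t)=\max\{-1,\min\{1,t\}\}$, so that $\mu=0$ and $E\chi(Z)^2=1-2\varphi(1)>1/2$. Put $c_1=3\varphi(3)$, and choose $\delta\le c_1/(16\varphi(1))$, which is less than $1/4$.

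Apply Lemma 8.1 and set $\bar u=(z,y,w)$. Define $g=u^1-h$, where

$$h(x,\bar u)=\min\{L_0(z-B),\,2\}+\frac{\zeta(z)\,\xi(x,y,w)}B,\qquad\zeta(z)=\min\{1,(z-B-2/L_0)_+\}.\tag{26}$$

Then $g$ is affine in $x$, $\|\nabla_xg\|\le C/B$, and $\Lambda=1$. The Lipschitz constant of $h$ in $\bar u$ is at most $L_0+(1+C\sqrt{\log J})/B$. This is at most $L$ for large $C_0$.

Put

$$p^\circ=E\,\Phi(\min\{L_0(Z-B),2\}),\qquad\kappa=\frac{E\zeta(Z)^2}{2B^2}.$$

The minimum in $h$ equals $2$ wherever $\zeta>0$. Hence

$$p(x)-p^\circ=E\big[\Phi(2+\zeta\xi/B)-\Phi(2)\big].$$

The variable $\xi$ has mean zero and is independent of $\zeta$. Also $c_1\le-\Phi''\le\varphi(1)$ on $[1,3]$. Taylor's formula therefore gives

$$c_1\kappa\,E\xi^2\le p^\circ-p(x)\le\varphi(1)\,\kappa\,E\xi^2.$$

In the Yes case, some design has $E\xi^2\ge1/2-\delta\ge1/4$, and so $p(x)\le p^\circ-c_1\kappa/4$. In the No case, every design has $E\xi^2\le\delta$, and so $p(x)\ge p^\circ-c_1\kappa/16$.

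Choose a rational

$$\hat p\in[\,p^\circ-c_1\kappa/4,\ \ p^\circ-c_1\kappa/8\,].$$

We have

$$\kappa\ge\frac{\Phi(-B-1-2/L_0)}{2B^2}\ge e^{-B^2/2-O(B)},\qquad p^\circ\ge\Phi(2)\Pr[\zeta(Z)>0]\ge\kappa.$$

So $\hat p\ge\kappa/2$, and both $1/\kappa$ and $1/\hat p$ are polynomial in $J$. Finding $\hat p$ requires only two one-dimensional integrals to inverse polynomial accuracy, which takes polynomial time.

On the other hand,

$$\hat p\le E\,\Phi(L_0(Z-B))=\Phi\Big(-\frac{L_0B}{\sqrt{1+L_0^2}}\Big)\le\exp\Big(-\frac{L_0^2B^2}{2(1+L_0^2)}\Big).$$

The condition $\alpha L_0^2>1$ is equivalent to $(1+\alpha)L_0^2/(1+L_0^2)>1$. For large $C_0$, we therefore have $\hat p\le p_0$ and $\hat p^{1+\alpha}<c_1\kappa/16$.

In the Yes case, $\min_Xp\le\hat p$. In the No case,

$$\min_Xp\ge\hat p+c_1\kappa/16>(1+\hat p^\alpha)\hat p.$$

This proves (ii). □
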